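# Sharp Rates for Stability and Generalisation in Batch RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case expected generalisation gap of partially fitted linear temporal difference (TD) learning. The algorithm makes $T=NK$ updates on $n$ transitions with step sizes at most $c/t$, and refreshes its target every $K$ updates. For normalised features and a density ratio at most $\rho$, the worst-case importance-weighted gap has order

$$\frac1n\min\Big\{N^{q},\ T^{\frac q{1+q}},\ (\rho T)^{\frac q{1+2q}},\ \sqrt{\rho n},\ n\Big\},\qquad q=\frac{\theta c\gamma^2}{4},$$

where $\gamma$ is the discount and $\theta\in(0,1]$ is the off-policy share of the data distribution. Our upper and lower bounds agree up to constants in four of these five regimes, and up to $\log^{3/2}(eK)$ in the first. They do not depend on the dimension. We also determine the uniform stability, obtain the sharp on-policy rate $\min\{\log(eT),\sqrt n\}/n$, and extend the off-policy upper bounds to Q-learning.

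## 1 Introduction

A batch RL algorithm is trained and assessed on a fixed set of transitions, so it matters whether its TD error on that set is representative. The paper *Stability and Generalisation in Batch RL*, cited below as [SG], studies this question through algorithmic stability. Up to factors polynomial in the dimension and the problem constants, its Theorem 1 bounds the off-distribution stability of partially fitted expected SARSA by

$$(1-\rho_{\max})\ell_{\max}+\rho_{\max}\,(1+\alpha\phi_{\max}^2)^{\frac{K}{1+\beta c}}\;\frac{T^{\frac{\beta c}{1+\beta c}}}{n},\qquad \beta=(1+\gamma)\phi_{\max}^2. \tag{1}$$

Here $\ell_{\max}$ bounds the loss. As printed, the first term is negative when $\rho_{\max}>1$. Once its sign is repaired, it does not vanish with $n$. The second term is exponential in $K$.

We replace (1) by bounds that cannot be improved beyond logarithms.

* **The exponent.** The rate $\beta c$ becomes $c\gamma^2\phi_{\max}^2/4$, which is at least eight times smaller.
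* **The target period.** The exponential factor in $K$ disappears. For fixed $T$, long periods reduce the worst-case gap.
* **Distribution shift.** Weighting the empirical loss removes the additive term and the prefactor $\rho_{\max}$. If the test distribution is stationary for the target policy, the rate in the exponent is further multiplied by $1-1/\rho_{\max}$.
* **Optimality.** Five-state MDPs attain the off-policy bounds, for the generalisation gap itself as well as for stability.

For example, let $c\phi_{\max}^2=1$ and $\gamma=0.9$. The power of $T$ in (1) is $0.66$. The correct power is $0.17$ for stability and $0.14$ for the gap. It falls to $0.08$ for a stationary test distribution with $\rho_{\max}=2$.

## 2 Related Work

The closest work is [SG], which adapts the analysis of stochastic gradient descent (SGD) by Hardt et al. (2016), based on the uniform stability of Bousquet & Elisseeff (2002). We take from Hardt et al. the idea of treating an initial segment of training separately.

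Several refinements for gradient methods inform our proofs. Kuzborskij & Lampert (2018) use on-average stability to obtain exponents that depend on the distribution. Lei & Ying (2020) use mean-square stability and require convexity only of the empirical risk. Lei et al. (2021) and Richards & Rabbat (2021) control expansion through weak convexity. Zhang et al. (2022) study tightness for SGD with step sizes exactly proportional to $1/t$, whereas we follow [SG] in allowing all schedules below $c/t$. These analyses do not cover semi-gradient updates with frozen targets.

In batch RL, Duan et al. (2021) bound risks by Rademacher complexity. For the gap considered here, uniform convergence with importance weights (Cortes et al., 2010) leads to order $\sqrt{\rho_{\max}/n}$, which is one of our five regimes. Kang & Jang (2025) obtain $O(1/n)$ stability, up to optimisation error, for a different algorithm under Polyak–Łojasiewicz conditions.

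Fellows et al. (2023) and van der Werf et al. (2026) prove convergence with target networks, using fresh samples and contraction assumptions. We assume no contraction. Our use of stationarity follows Tsitsiklis & Van Roy (1997), and our hard instances build on their "$w\to2w$" example (Tsitsiklis & Van Roy, 1996).

## 3 Preliminaries

Fix an MDP with finite action set $\mathcal A$ and discount $\gamma\in(0,1)$, a target policy $\pi$, and features $\phi(s,a)\in\mathbb R^d$. For a transition $z=(s,a,r,s')$, write $\phi=\phi(s,a)$ and $\psi=\sum_{a'}\pi(a'|s')\phi(s',a')$. Vector norms are Euclidean.

### 3.1 Batch RL

The dataset $D=(z_1,\dots,z_n)$ is i.i.d. from a distribution $\mathcal D$, under which $(s,a)\sim\mu$ and $(r,s')$ comes from the MDP. Let $\mathcal W$ be closed and convex, and fix $w_0\in\mathcal W$ and step sizes $\alpha_t\ge0$.

Epoch $j\le N$ is the set of times $E_j=\{(j-1)K+1,\dots,jK\}$. Let $j(t)$ be the epoch containing $t$, and put

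$$h_j=\sum_{t\in E_j}\alpha_t,\qquad H=\sum_{t\le T}\alpha_t.$$

**Algorithm 1 (partially fitted linear expected SARSA).** For $j=1,\dots,N$:

1. Set the target $\bar w=w_{(j-1)K}$.
2. For each $t\in E_j$, draw $I_t$ independently and uniformly from $\{1,\dots,n\}$, and set
$$w_t=w_{t-1}+\alpha_t\,\delta_t(z_{I_t})\,\phi_{I_t},\qquad \delta_t(z)=r+\gamma\psi^\top\bar w-\phi^\top w_{t-1}.$$
3. Replace $w_{jK}$ by its Euclidean projection onto $\mathcal W$.

The output is $\mathsf A(D)=w_T$. Step 2 is update (5) of [SG]. Taking $\mathcal W$ to be a cube gives coordinate clipping, which is a supremum-norm projection as used there.

### 3.2 Algorithmic Stability

The loss is the squared TD error $\ell(w;z)=(r+\gamma\psi^\top w-\phi^\top w)^2$. Its mean under a distribution $P$ is $\mathcal R_P(w)$. The *uniform stability* is

$$\epsilon=\sup_{z,\,D\simeq\tilde D}\mathbb E\,\big|\ell(\mathsf A(D);z)-\ell(\mathsf A(\tilde D);z)\big|,$$

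where $D$ and $\tilde D$ differ in one point and the two runs share their indices.

## 4 Stability and Generalisation in Batch RL

**Assumption 1.** $\|\phi(s,a)\|\le1$, $|r|\le1$, and $\mathcal W$ lies in the unit ball.

Then $\ell(\cdot;z)$ takes values in $[0,9]$ and is $12$-Lipschitz on $\mathcal W$.

The constants in Assumption 1 are only a normalisation. For general bounds $\phi_{\max},r_{\max},w_{\max}$, replace $\alpha_t$ by $\alpha_t\phi_{\max}^2$ and multiply losses by $\max\{\phi_{\max}w_{\max},r_{\max}\}^2$. All proofs are in the appendix.

### 4.1 Off-Distribution Algorithmic Stability

**Assumption 2.** The test distribution $\mathcal D'$ has a density $\rho(z)\le\rho_{\max}$ with respect to $\mathcal D$. We allow $\rho_{\max}=\infty$.

We study the gap

$$\mathcal G(\mathcal D')=\mathbb E\Big[\frac1n\sum_{i=1}^n\rho(z_i)\ell(\mathsf A(D);z_i)-\mathcal R_{\mathcal D'}(\mathsf A(D))\Big].$$

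The weights enter only the assessment, and the algorithm is unchanged. The next lemma relates $\mathcal G$ and $\epsilon$ to the two quantities studied in [SG].

**Lemma 1.**

(a) $|\mathcal G(\mathcal D')|\le\epsilon$.

(b) Let $\epsilon_{\rm off}=\sup_{z,D\simeq\tilde D}|\mathbb E[\ell(\mathsf A(D);z)-\rho(z)\ell(\mathsf A(\tilde D);z)]|$ be the off-distribution stability of [SG]. Then
$$\epsilon_0\le\epsilon_{\rm off}\le\epsilon_0+\epsilon,\qquad\text{where }\epsilon_0=\sup_{z,D}|1-\rho(z)|\,\mathbb E\,\ell(\mathsf A(D);z).$$

(c) The unweighted gap of [SG], $\mathbb E[\frac1n\sum_i\ell(\mathsf A(D);z_i)-\mathcal R_{\mathcal D'}(\mathsf A(D))]$, differs from $\mathcal G(\mathcal D)$ by at most $9\,\mathrm{TV}(\mathcal D,\mathcal D')$.

Both quantities of [SG] therefore contain a shift term, which can be present even for an algorithm that ignores its data. The part due to overfitting is measured by $\epsilon$ and $\mathcal G$.

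One further parameter records how far off-policy the data is.

**Definition 1.** The data has *off-policy share at most $\theta$* if $\mu\ge(1-\theta)\nu$ for some state–action distribution $\nu$ that is stationary under $\pi$. For $\theta=1$ nothing is required.

If $\mathcal D'$ comes from a stationary distribution of $\pi$, Assumption 2 allows $\theta=1-1/\rho_{\max}$.

### 4.2 Each Epoch Is $\eta$-Expansive

We measure expansion over a whole epoch, so that the contraction due to fitting can offset the effect of the target. Put $\tilde h_j=\sum_{t\in E_j}\alpha_t/(2-\alpha_t)$. With $\zeta=(\phi,\gamma\psi)\in\mathbb R^{2d}$, define

$$\Delta(D)=\Big\|\frac1n\sum_i\zeta_i\zeta_i^\top-\mathbb E_{\mathcal D}\,\zeta\zeta^\top\Big\|_F .$$

Datasets may contain the *null point* $\phi=\psi=0$, $r=0$, whose update does nothing.

**Lemma 2.** Consider two runs with the same dataset $D$ and the same indices. If they share a target, an update with $\alpha_t\le1$ does not increase their distance.

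Suppose instead that they enter epoch $j$ with difference $\bar e$ and leave it with difference $\bar e^+$, and that $\alpha_t\le1$ on $E_j$. Then

$$\|\bar e^+\|^2\le\bar\eta_j^2\|\bar e\|^2,\qquad \bar\eta_j^2=1+\gamma^2\tilde h_j. \tag{2}$$

If the off-policy share is at most $\theta$, then in expectation over the indices of the epoch,

$$\mathbb E\|\bar e^+\|^2\le\eta_j(D)^2\|\bar e\|^2,\qquad \eta_j(D)^2=1+\theta\gamma^2\tilde h_j+4\Delta(D)h_j+12\!\!\sum_{u<t\text{ in }E_j}\!\!\alpha_u\alpha_t. \tag{3}$$

For a constant step size $\alpha\le1$, an epoch thus expands distances by at most $\sqrt{1+\gamma^2\alpha K}$. Compounding the per-update bound of [SG] gives $(1+(1+\gamma)\alpha)^K$.

### 4.3 The TD Errors Are $\sigma$-Bounded

Let $m_0$ be the last time $t\le T$ with $\alpha_t>1$, or $0$ if there is none. Put $C_0=3\prod_{t\le m_0}(1+\alpha_t)$. If $\alpha_t\le c/t$, then $m_0\le c$ and $C_0\le3(1+c)^c$.

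**Lemma 3.** For every $t>m_0$ and every transition $z$,

$$|\delta_t(z)|\le\sigma_{j(t)},\qquad \sigma_j=2+\sqrt{C_0^2+4h_j}.$$

Moreover, $\sum_{t\in E_j,\,t>m_0}\alpha_t\delta_t(z_{I_t})^2\le2C_0^2+16h_j$.

The corresponding estimate in [SG] grows exponentially within each epoch, and is the origin of the exponential factor in (1).

### 4.4 Linear Partially Fitted Expected SARSA Is Stable and Generalises

Define

$$\Psi(q,\rho)=\min\Big\{N^{q},\ T^{\frac q{1+q}},\ (\rho T)^{\frac q{1+2q}},\ \sqrt{\rho n},\ n\Big\}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\alpha_t\le c/t$, and let the off-policy share be at most $\theta\in(0,1]$. Then for all $n,K,N,d$,

$$|\mathcal G(\mathcal D')|\le\frac{CL}{n}\,\Psi\Big(\frac{\theta c\gamma^2}{4},\rho_{\max}\Big),\qquad \epsilon\le\frac{CL}{n}\,\Psi\Big(\frac{c\gamma^2}{4},\infty\Big).$$

The constant $C$ depends only on $c,\gamma,\theta$. In each bound $L=1$, unless the term $N^q$ is strictly the smallest in the minimum. In that case $L=(1+h_1)^{3/2}\le(1+c\log(eK))^{3/2}$.

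The choice $\theta=1$ is always allowed, so Definition 1 adds no hypothesis. The proof rests on the following lemma, which holds for arbitrary step sizes.

**Lemma 4.** Let $D^-$ be $D$ with $z_1$ replaced by the null point. Put

$$\Gamma_t=\prod_{j>j(t)}\eta_j(D^-),\qquad\bar\Gamma_t=\prod_{j>j(t)}\bar\eta_j,\qquad b(x)=\min\{x,\sqrt{\rho_{\max}x}\}.$$

For every integer $m$ with $m_0\le m\le T$,

$$n|\mathcal G(\mathcal D')|\le18\,b(m\wedge n)+12\sum_{t>m}\alpha_t\,\mathbb E\big[(1+\rho(z_1))\,|\delta_t(z_1)|\,\Gamma_t\big], \tag{4}$$

$$n\epsilon\le9(m\wedge n)+24\sum_{t>m}\alpha_t\sigma_{j(t)}\bar\Gamma_t. \tag{5}$$

Points sampled in the first $m$ updates are handled together by uniform convergence. For any other point, we remove its uses one at a time. The resulting amplification $\Gamma_t$ is independent of $z_1$, so the weight $\rho(z_1)$ costs only its mean, which is one.

**The role of the target network.** [SG] interprets the factor exponential in $K$ as the variance side of a bias–variance trade-off. Under its step sizes, that factor is an artefact of the proof. For fixed $N$, our bound is polylogarithmic in $K$. For fixed $T$, the quantity $\Psi$ is nonincreasing in $K$, because a perturbation can grow only after it has been copied into the target.

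On-policy, the polynomial growth in $T$ disappears, although individual updates may still be expansive.

**Theorem 2.** Let Assumption 1 hold and let $\mu$ be stationary under $\pi$. Suppose that either (i) $\alpha_t\le c/t$ and $K$ is arbitrary, or (ii) $\alpha_t\le1$ and $K=1$. Then

$$|\mathcal G(\mathcal D)|\le\frac Cn\min\{1+H,\sqrt n\}.$$

The constant depends only on $c$ in case (i) and is absolute in case (ii).

In case (i) we have $H\le c\log(eT)$. Neither $1/(1-\gamma)$ nor any eigenvalue of the feature covariance appears.

Our argument also covers control, which [SG] leaves open.

**Corollary 1 (Q-learning).** Replace $\psi^\top w$ by $\max_{a'}\phi(s',a')^\top w$ in both the targets and the loss. Then Theorem 1 holds with $\theta=1$ and with $|\mathcal A|\rho_{\max}$ in place of $\rho_{\max}$.

## 5 Lower Bounds

**Theorem 3.** Fix $c>0$, $\gamma\in(0,1)$ and $\theta\in(0,1]$, and let $q=\theta c\gamma^2/4$. There is a constant $C=C(c,\gamma,\theta)$ such that, for all $n,K,N$, each of the following holds for some instance satisfying Assumptions 1 and 2 with decreasing step sizes $\alpha_t\le c/t$.

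(a) For any given $\rho_{\max}\in[1,\infty)$, the off-policy share is at most $\theta$ and
$$|\mathcal G(\mathcal D')|\ge\frac{\Psi(q,\rho_{\max})}{Cn}.$$

(b) If $\theta<1$ and $\rho_{\max}=1/(1-\theta)$, the test distribution is stationary under $\pi$ and
$$-\mathcal G(\mathcal D')\ge\frac{\Psi(q,\rho_{\max})}{Cn\log(en)}.$$

(c) $\epsilon\ge\Psi(c\gamma^2/4,\infty)/(Cn)$.

(d) $\mu$ is stationary under $\pi$ and $-\mathcal G(\mathcal D)\ge\min\{\log(eT),\sqrt n\}/(Cn)$.

Parts (a)–(c) use five states, one feature, and a schedule $\alpha_t=c/(t+M)$ with $h_1\le1/2$. Among schedules with $h_1\le1$, Theorem 1 is therefore sharp up to constants in all five regimes. Part (b) shows that the factor $1-1/\rho_{\max}$ in the exponent is exact.

**Choice of norm.** Theorem 1 of [SG] bounds the features in supremum norm, which permits a squared Euclidean norm of $d\phi_{\max}^2$. Our one-dimensional instances embed along the diagonal of a cube, and clipping preserves that diagonal. Under a supremum-norm bound, a factor $d$ in $q$ is therefore unavoidable, and the exponent in (1) cannot hold for all $c$ and $d$. For this reason, our comparisons read $\phi_{\max}$ in (1) as a Euclidean bound.

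## 6 Conclusions

Worst-case overfitting in partially fitted linear TD learning is governed by the rate $\theta c\gamma^2/4$. We have determined its dependence on the sample size, training time, target period and density ratio.

A factor $\log^{3/2}(eK)$ remains in one regime, and a factor $\log(en)$ remains when the test distribution must be stationary. The lower bounds choose a schedule from the class allowed by [SG], so particular schedules may do better. As in [SG], the results hold in expectation and concern the TD error rather than the error in the value function.

## Appendix A: Proofs of the Upper Bounds

The constant $C$ may change from line to line, with the dependence stated in the relevant theorem.

### A.1 Proof of Lemma 1

Let $w[z]$ be the output when the first data point is $z$. The points are exchangeable and the indices are uniform, so a change of measure gives

$$\mathcal G(\mathcal D')=\mathbb E\big[\ell(w[z];z)-\ell(w[z'];z)\big], \tag{6}$$

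where $z\sim\mathcal D'$ and $z'\sim\mathcal D$ are independent of each other, of the other points and of the indices. This proves (a).

For the lower bound in (b), take $\tilde D=D$. For the upper bound, write $\ell-\rho\tilde\ell=(\ell-\tilde\ell)+(1-\rho)\tilde\ell$.

In (c), the difference is $\mathbb E[\mathcal R_{\mathcal D}(\mathsf A(D))-\mathcal R_{\mathcal D'}(\mathsf A(D))]$, and $\ell\in[0,9]$. ∎

### A.2 Proof of Lemma 2

Let $\alpha\in[0,1]$, $g\in\mathbb R$, $x=\phi^\top e$ and $e'=e+\alpha(g-x)\phi$. Expanding the square gives

$$\|e'\|^2\le\|e\|^2+\alpha F_\alpha(x,g),\qquad F_\alpha(x,g)=2x(g-x)+\alpha(g-x)^2. \tag{7}$$

Maximising over $x$, and separately using $F_\alpha\le F_1$, we obtain

$$F_\alpha(x,g)\le\frac{g^2}{2-\alpha},\qquad F_\alpha(x,g)\le g^2-x^2. \tag{8}$$

The difference $e_t$ between the runs follows this recursion. With a shared target $g=0$, which proves the first claim. Otherwise $g_t=\gamma\psi_{I_t}^\top\bar e$, so $|g_t|\le\gamma\|\bar e\|$. Summing (7) proves (2), since projection is nonexpansive.

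For (3), omit the subscript $I_t$ and write

$$e_t-\bar e=(I-\alpha_t\phi\phi^\top)(e_{t-1}-\bar e)+\alpha_t\phi(\gamma\psi-\phi)^\top\bar e.$$

Hence $\|e_{t-1}-\bar e\|\le2s_t\|\bar e\|$, where $s_t=\sum_{u\in E_j,\,u<t}\alpha_u$. Put $\bar x_t=\phi^\top\bar e$. The function

$$F_\alpha(x,g)=-(2-\alpha)x^2+2(1-\alpha)xg+\alpha g^2$$

is concave in $x$, and its $x$-derivative at $(\bar x_t,g_t)$ has magnitude at most $6\|\bar e\|$. Therefore

$$F_{\alpha_t}(\phi^\top e_{t-1},g_t)\le F_{\alpha_t}(\bar x_t,g_t)+12s_t\|\bar e\|^2.$$

The absolute values of the three coefficients of $F_\alpha$ sum to at most $4$. So the average of $F_\alpha(\bar x,g)$ over $D$ exceeds its mean under $\mathcal D$ by at most $4\Delta(D)\|\bar e\|^2$.

Finally, write $\mu=(1-\theta)\nu+\theta\nu'$ with $\nu'$ a probability distribution. Under $\nu$, Jensen's inequality and stationarity give $\mathbb Eg^2\le\gamma^2\mathbb E\bar x^2$, so $\mathbb EF_\alpha\le0$ by the second bound in (8). Under $\nu'$, use the first bound. Thus

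$$\mathbb E_{\mathcal D}F_\alpha(\bar x,g)\le\frac{\theta\gamma^2\|\bar e\|^2}{2-\alpha}.$$

Summing (7) over the epoch proves (3). ∎

### A.3 Proof of Lemma 3

The regression target $y=r+\gamma\psi^\top\bar w$ satisfies $|y|\le2$. An update multiplies $\|w\|+2$ by at most $1+\alpha_t$, and a projection resets it to at most $3$. Hence $\|w_{m_0}\|\le C_0$.

For $t>m_0$, apply (7) and (8) with $e=w_{t-1}$ and $g=y$. Before any projection,

$$\|w_t\|^2\le\|w_{t-1}\|^2+\alpha_t(4-x_t^2),\qquad x_t=\phi_{I_t}^\top w_{t-1}.$$

Sum from time $\max\{m_0,(j-1)K\}$. Within epoch $j$, both $\|w_t\|^2$ and $\sum\alpha_tx_t^2$ are then at most $C_0^2+4h_j$. The claims follow from $|\delta_t(z)|\le2+\|w_{t-1}\|$ and $\delta_t(z_{I_t})^2\le8+2x_t^2$. ∎

### A.4 Proof of Lemma 4

Let $B=\{I_1,\dots,I_m\}$, $w=\mathsf A(D)$ and $w^-=\mathsf A(D^-)$.

*Removing one point.* Fix $D$. Let $w^{(t)}$ be the output of the run that uses $D$ for updates $1,\dots,t$ and $D^-$ afterwards. Then $w^{(T)}=w$, and $w^{(m)}=w^-$ when $1\notin B$.

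The runs defining $w^{(t)}$ and $w^{(t-1)}$ coincide unless $I_t=1$. This event has probability $1/n$ and is independent of $\delta_t(z_1)$. When it occurs, the runs differ by at most $\alpha_t|\delta_t(z_1)|$ after update $t$. They share a target for the rest of that epoch, and from then on both use $D^-$ with fresh indices. Lemma 2, Jensen's inequality and the triangle inequality give

$$\mathbb E\big[\mathbf 1_{1\notin B}\|w-w^-\|\ \big|\ D\big]\le\frac1n\sum_{t>m}\alpha_t\,\mathbb E\big[|\delta_t(z_1)|\ \big|\ D\big]\,\Gamma_t. \tag{9}$$

The same bound holds with $\bar\Gamma_t$ in place of $\Gamma_t$.

*Proof of (5).* By symmetry, assume that $D$ and $\tilde D$ differ at index $1$. They then have the same $D^-$. The event $1\in B$ has probability at most $(m\wedge n)/n$ and costs at most $9$. On its complement, apply the Lipschitz bound, (9) for each dataset, and Lemma 3.

*Proof of (4).* Put $f_i(v)=\rho(z_i)\ell(v;z_i)-\mathcal R_{\mathcal D'}(v)$, which has mean zero for each fixed $v$. The pair $(B,w^-)$ is independent of $z_1$. By symmetry,

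$$n\mathcal G(\mathcal D')=\mathbb E\sum_{i\in B}f_i(w)+n\,\mathbb E\big[\mathbf 1_{1\notin B}\,(f_1(w)-f_1(w^-))\big].$$

Since $f_1$ is $12(1+\rho(z_1))$-Lipschitz, (9) bounds the second term as required.

For the first term, condition on $B$, which is independent of $D$. As $\mathbb E\rho(z_i)=1$, its magnitude is at most $18|B|$.

Alternatively, $\ell(v;z)=\langle\tilde v\tilde v^\top,uu^\top\rangle_F$ with $\tilde v=(v,1)$ and $u=(\gamma\psi-\phi,r)$. Here $\|\tilde v\|^2\le2$ and $\|u\|^2\le5$. The matrices $X_i=\rho(z_i)u_iu_i^\top$ are independent and satisfy $\mathbb E\|X_i\|_F^2\le25\rho_{\max}$. Thus

$$\mathbb E\sup_{v\in\mathcal W}\Big|\sum_{i\in B}f_i(v)\Big|\le2\,\mathbb E\Big\|\sum_{i\in B}(X_i-\mathbb EX_i)\Big\|_F\le10\sqrt{\rho_{\max}|B|}. \tag{10}$$

Finally, $|B|\le m\wedge n$. ∎

### A.5 Proof of Theorem 1

Let $q=\theta c\gamma^2/4$ and $\Delta=\Delta(D^-)$.

*Amplification.* Since $\|\zeta\zeta^\top\|_F\le2$, we have $\mathbb E\Delta\le2/\sqrt n+2/n$. Changing one point changes $\Delta$ by at most $4/n$. McDiarmid's bounded differences inequality gives, for $\lambda\ge0$,

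$$\mathbb Ee^{\lambda\Delta}\le\exp\big(4\lambda/\sqrt n+2\lambda^2/n\big). \tag{11}$$

For $j\ge2$ we have $h_j\le c\log\frac j{j-1}\le\frac c{j-1}$. Hence

$$\sum_{j\ge2}h_j^2\le2c^2,\qquad H_t:=\sum_{j>j(t)}h_j\le c\log\frac N{j(t)}.$$

When the steps of epoch $j$ are at most one, $\tilde h_j\le(h_j+h_j^2)/2$. So (3) gives

$$\eta_j(D^-)^2\le\exp\big(\theta\gamma^2h_j/2+4\Delta h_j+7h_j^2\big).$$

For $t>m_0$ it follows that $\Gamma_t\le C(N/j(t))^qe^{2\Delta H_t}$.

If $(N/j(t))^q\le n$, then $H_t\le(c/q)\log n$, and (11) gives $\mathbb Ee^{2\Delta H_t}\le C$. For such $t$, Lemma 3 and the independence of $z_1$ and $\Delta$ yield

$$\mathbb E\big[(1+\rho(z_1))|\delta_t(z_1)|\Gamma_t\big]\le C\sigma_{j(t)}\,(N/j(t))^q. \tag{12}$$

For $t>K$ we have $\sigma_{j(t)}\le C$ and $N/j(t)\le T/t$. Also, for integers $m\ge1$,

$$\sum_{t>m}\frac ct\Big(\frac Tt\Big)^q\le\frac cq\Big(\frac Tm\Big)^q. \tag{13}$$

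*Choice of $m$.* Let $x_*\in[1,T]$ solve $b(x)=(T/x)^q$. The common value is

$$G=\min\big\{T^{q/(1+q)},(\rho_{\max}T)^{q/(1+2q)}\big\},$$

so $\Psi=\min\{N^q,G,b(n)\}$. We apply (4) in three cases.

1. If $\Psi=b(n)$, take $m=T$. The sum in (4) is empty.
2. Otherwise, if $\Psi=G$, then $G\le N^q$ gives $x_*\ge K$. Take $m=\max\{m_0,\lceil x_*\rceil\}$, so that $b(m)\le c+2G$. For $t>m$ we have $(N/j(t))^q\le G\le n$. By (12) and (13), the sum is at most $CG$.
3. Otherwise $N^q$ is strictly smallest, and (12) applies to all $t>m_0$. Take $m=m_0$. The first epoch contributes at most $Ch_1\sigma_1N^q\le C(1+h_1)^{3/2}N^q$. By (13) with $m=K$, the later epochs contribute at most $CN^q$.

This proves the bound on $\mathcal G$. The same calculation applied to (5), with $\theta=1$, $\Delta=0$ and $b(x)=x$, proves the bound on $\epsilon$. ∎

### A.6 Proof of Theorem 2

Here $\theta=0$ and $\rho\equiv1$. If $H>\sqrt n$, use (4) with $m=T$.

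Otherwise take $m=m_0$. The last term of (3) sums over $j\ge2$ to at most $12c^2$ in case (i), and vanishes in case (ii). Hence $\Gamma_t\le Ce^{2\Delta H}$, and (11) gives $\mathbb E\Gamma_t^2\le C$. In both cases $\sigma_j\le C$ for $j\ge2$, so these epochs contribute at most $CH$ to (4).

For the first epoch, exchangeability gives $\mathbb E\delta_t(z_1)^2=\mathbb E\delta_t(z_{I_t})^2$. By Cauchy–Schwarz and Lemma 3, its contribution is at most

$$C\sqrt{h_1}\Big(\sum_{m_0<t\le K}\alpha_t\,\mathbb E\delta_t(z_{I_t})^2\Big)^{1/2}\le C(1+h_1).\qquad∎$$

### A.7 Proof of Corollary 1

The map $w\mapsto\max_{a'}\phi(s',a')^\top w$ is $1$-Lipschitz and has magnitude at most one on $\mathcal W$. So the bounds on $\ell$, the first claim of Lemma 2, inequality (2), Lemma 3, and (9) with $\bar\Gamma_t$ all remain valid. Only (10) needs replacing.

Maurer (2016) proves the following. If $g_i(v)-g_i(v')\le\|V_i(v)-V_i(v')\|$ for all $i,v,v'$, then for independent Rademacher signs $\xi$,

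$$\mathbb E\sup_v\sum_i\xi_ig_i(v)\le\sqrt2\,\mathbb E\sup_v\sum_{i,k}\xi_{ik}V_i(v)_k.$$

Apply this with $g_i=\rho(z_i)\ell(\cdot;z_i)$ and

$$V_i(v)=9\rho(z_i)\big(\phi_i^\top v,\ (\phi(s_i',a')^\top v)_{a'\in\mathcal A}\big).$$

The right side is at most $9\big(2(|\mathcal A|+1)\sum_{i\in B}\rho(z_i)^2\big)^{1/2}$. Symmetrisation then gives

$$\mathbb E\sup_v\ \pm\sum_{i\in B}f_i(v)\le C\sqrt{|\mathcal A|\rho_{\max}|B|}$$

for each sign. Now repeat A.5 with $\theta=1$ and $\Delta=0$. ∎

## Appendix B: Proof of Theorem 3

### B.1 The Instances for (a) and (b)

There is one action, and there are five states $+,-,0,\top,\bot$.

* State $\bot$ is absorbing, with feature $0$.
* State $\top$ has feature $1$ and moves to $\bot$.
* State $0$ has feature $\gamma/2$ and moves to $\top$.
* States $\pm$ have feature $\varphi$ and reward $\pm1$. All other rewards are zero.

Write $\rho=\rho_{\max}$. The remaining choices are as follows, with unlisted masses equal to zero.

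| | (a) | (b) |
|---|---|---|
| $\varphi$ | $\gamma/2$ | $1/(2\sqrt{\log(en)})$ |
| successor of $\pm$ | $\top$ | itself |
| $\mu(+)=\mu(-)$ | $\theta/(2\rho)$ | $1/(2\rho)$ |
| $\mu(0)$ | $\theta(1-1/\rho)$ | $\theta$ |
| $\mu(\bot)$ | $1-\theta$ | $0$ |
| test masses $\mu'(+)=\mu'(-)$ | $\theta/2$ | $1/2$ |
| test mass $\mu'(\bot)$ | $1-\theta$ | $0$ |

The density ratio is at most $\rho$ in both cases. Definition 1 holds with $\nu$ the point mass at $\bot$ in (a), and with $\nu=\mu'$ in (b). If shared support is wanted in (a), mix $\mu'$ with a small multiple of $\mu$; the gap is continuous in the mixing weight.

Take $\mathcal W=[-\varphi,\varphi]$, $w_0=0$ and $\alpha_t=c/(t+M)$, where $M\ge2cK$ is chosen below. Then $h_j\le1/2$.

In the variable $v=w/\varphi$, the projection is onto $[-1,1]$, and the update at state $x$ is

$$v\leftarrow v+\alpha_t\big(r_x+\kappa_x\bar v-\phi_x^2(v-\bar v)\big),\qquad\kappa_x=\phi_x(\gamma\psi_x-\phi_x). \tag{14}$$

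For states in the data, $|\kappa_x|\le\phi_x^2\le1/4$. We have $\kappa_0=\gamma^2/4$ and $\kappa_\bot=0$. The common value $\kappa_+=\kappa_-$ is $\gamma^2/4$ in (a) and $-(1-\gamma)\varphi^2$ in (b).

Let $v[x]$ be the output when the first data point is at state $x$. All other randomness is shared between these runs.

### B.2 Reduction to One Reward Sign

By (14), $|v-\bar v|\le\frac54h_j\le\frac58$ throughout every epoch. Hence

$$|\kappa_x\bar v-\phi_x^2(v-\bar v)|<\tfrac12.$$

At any point of any run, the update at $+$ is therefore the largest, and the update at $-$ is the smallest. Each update is nondecreasing in $(v,\bar v)$, and so is the projection. By induction, $v[-]\le v[x]\le v[+]$ on every sample path.

The losses at $\pm$ are $(1\pm\kappa_+v)^2$, and the loss at $\bot$ is zero. So

$$\frac{\ell(v[+];+)-\ell(v[x];+)}{\kappa_+}\ge v[+]-v[x],\qquad\frac{\ell(v[-];-)-\ell(v[x];-)}{\kappa_+}\ge v[x]-v[-].$$

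Substituting into (6) gives

$$\mathcal G(\mathcal D')/\kappa_+\ge\mu'(+)\,\mathbb E\big[v[+]-v[-]\big].$$

With $\Psi=\Psi(q,\rho)$, both (a) and (b) thus follow from

$$\mathbb E\big[v[+]-v[-]\big]\ge\frac{\Psi}{Cn}. \tag{15}$$

### B.3 The Dynamics without Projection

Consider the two runs with first point $\pm$. Let $\phi_t,\kappa_t,r_t$ refer to the state sampled at time $t$. Define

$$p_t=\prod_{u\in E_{j(t)},\,u>t}(1-\alpha_u\phi_u^2),\qquad\lambda_j=1+\sum_{t\in E_j}\alpha_tp_t\kappa_t,\qquad\Lambda_j=\prod_{i\le j}\lambda_i,\qquad\beta_t=\frac{\alpha_tp_t}{\Lambda_{j(t)}}.$$

These quantities are the same for both runs. They satisfy

$$1-\frac{h_{j(t)}}4\le p_t\le1,\qquad|\lambda_j-1|\le\frac{h_j}4,\qquad\Big|\log\lambda_j-\sum_{t\in E_j}\alpha_t\kappa_t\Big|\le h_j^2. \tag{16}$$

Without projection, (14) gives $v_{jK}=\Lambda_j\sum_{t\le jK}\beta_tr_t$. Let $J$ be the set of indices $i\ge2$ whose state is $+$ or $-$, and put

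$$S=\sum_{t:\,I_t=1}\beta_t,\qquad U=\max_{k\le T}\Big|\sum_{t\le k:\,I_t\in J}\beta_tr_t\Big|,\qquad Z=(S+U)\max_j\Lambda_j.$$

If $Z\le1$, the projection never acts in either run, and $v[+]-v[-]=2\Lambda_NS$. Since $v[+]\ge v[-]$ always,

$$\mathbb E\big[v[+]-v[-]\big]\ge\frac2n\sum_{\tau=1}^T\mathbb E_\tau\big[\Lambda_N\beta_\tau\mathbf 1_{Z\le1}\big], \tag{17}$$

where $\mathbb E_\tau$ and $\mathbb P_\tau$ denote conditioning on $I_\tau=1$.

### B.4 Proof of (15)

Let $\omega\in(0,1]$ be a small constant with $\omega^{-1/q}\ge2c$. It is fixed below in terms of $c,\gamma,\theta$.

**Case 1: $\omega\Psi<2^q$.** Take $M=2cT$, so that $c/(1+2c)\le H\le1/2$. Each update moves $v$ by at most $\frac32\alpha_t$, so the projection never acts. By (16),

$$\Lambda_N\beta_t\ge\alpha_t(1-H/4)\ge\alpha_t/2.$$

Hence $\mathbb E[v[+]-v[-]]\ge H/n$. This proves (15), because $\Psi$ is bounded by a constant.

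**Case 2: $\omega\Psi\ge2^q$.** Define $M$ by $(1+T/M)^q=\omega\Psi$. Then $T(\omega\Psi)^{-1/q}\le M\le T$. The five terms of $\Psi$ give, in order,

$$M\ge\omega^{-1/q}K,\qquad M\ge\Psi,\qquad\sqrt{\rho M}\ge\Psi,\qquad\sqrt{\rho n}\ge\Psi,\qquad n\ge\Psi. \tag{18}$$

In particular $M\ge\max\{1,2c\}K$ and $H\le(c/q)\log n$. Fix an integer $\tau\in[1,M]$. The constants $C_1$ and $C_2$ below do not depend on $\omega$ or $\tau$.

*Step 1: the amplification concentrates.* Let $\hat\kappa$ be the average of $\kappa$ over the dataset. The mean of $\kappa$ under $\mu$ is $q/c$ in (a), and is within $\varphi^2$ of $q/c$ in (b). Thus

$$H\,\mathbb E|\hat\kappa-q/c|\le\frac cq\log n\,\Big(\frac1{\sqrt n}+\frac1{\log(en)}\Big)\le\frac{2c}q.$$

Given the dataset, $\sum_{t\le k,\,t\ne\tau}\alpha_t(\kappa_t-\hat\kappa)$ is a martingale in $k$ with variance at most $c^2/M\le c$. Moreover,

$$\Big|\sum_{t\le k}\alpha_t-c\log(1+k/M)\Big|\le1,\qquad\sum_jh_j^2\le\frac{Kc^2}M\le c,\qquad\frac KM\le1.$$

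With (16) and Doob's inequality, these estimates bound

$$\mathbb E_\tau\max_{t\le T}\big|\log\Lambda_{j(t)}-q\log(1+t/M)\big|$$

by a constant independent of $\omega$. By Markov's inequality there is $C_1$ such that the event

$$\mathcal E=\big\{C_1^{-1}\le\Lambda_{j(t)}(1+t/M)^{-q}\le C_1\ \text{ for all }t\le T\big\}$$

has $\mathbb P_\tau(\mathcal E)\ge3/4$. On $\mathcal E$,

$$\max_j\Lambda_j\le C_1\omega\Psi,\qquad\Lambda_N\beta_\tau\ge\frac{c\,\omega\Psi}{2^{q+2}C_1^2M},\qquad\beta_t\le C_1\bar\beta_t, \tag{19}$$

where $\bar\beta_t=\alpha_t(1+t/M)^{-q}$. Note that $\sum_t\bar\beta_t\le c/q$ and $\sum_t\bar\beta_t^2\le c^2/M$.

*Step 2: the projection is unlikely to act.* By (19),

$$\mathbb E_\tau[S\mathbf 1_{\mathcal E}]\le C_1\Big(\frac cM+\frac c{qn}\Big).$$

Let $\mathcal F$ record the dataset with the signs in $J$ erased, and the index sequence with all members of $J$ identified. Then $\mathcal E$ and the $\beta_t$ are $\mathcal F$-measurable. Given $\mathcal F$, the signs in $J$ are independent and uniform. The indices that fall in $J$ are independent and uniform on $J$, and are independent of the signs.

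If $J$ is empty, then $U=0$. Otherwise, let $\bar r$ be the average sign over $J$, so that $\mathbb E_\tau[\,|\bar r|\mid\mathcal F]\le|J|^{-1/2}$. Split $r_t=\bar r+(r_t-\bar r)$. Given also the signs, the second parts are martingale differences with variance at most one. Doob's inequality gives

$$\mathbb E_\tau[U\mid\mathcal F]\le|J|^{-1/2}\sum_{t:\,I_t\in J}\beta_t+2\Big(\sum_{t:\,I_t\in J}\beta_t^2\Big)^{1/2}.$$

On $\mathcal E$, replace $\beta_t$ by the deterministic bound $C_1\bar\beta_t$. Since $\mathbb P_\tau(I_t\in J\mid J)\le|J|/n$ and $\mathbb E|J|\le n/\rho$, Jensen's inequality gives

$$\mathbb E_\tau[U\mathbf 1_{\mathcal E}]\le C_1\Big(\frac c{q\sqrt{\rho n}}+\frac{2c}{\sqrt{\rho M}}\Big).$$

By (18) and (19), it follows that $\mathbb E_\tau[Z\mathbf 1_{\mathcal E}]\le C_2\omega$. Now fix $\omega\le1/(4C_2)$. Markov's inequality yields

$$\mathbb P_\tau(\mathcal E\cap\{Z\le1\})\ge\tfrac12.$$

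*Step 3: conclusion.* At least $M/2$ integers $\tau$ lie in $[1,M]$. Inserting the middle bound of (19) into (17) for each of them proves (15), and hence (a) and (b).

### B.5 Parts (c) and (d)

For (c), apply (a) with $\theta=1$ and $\rho_{\max}=\max\{n,T\}$. Then $\Psi(q,\rho_{\max})=\Psi(q,\infty)$, and Lemma 1(a) gives the claim.

For (d), take $d\ge2n^2$ absorbing states with one-hot features and reward $1$. Let $\mu$ be uniform, which is stationary. Let $\mathcal W$ be the unit ball and $w_0=0$. Set $\alpha_t=c'/t$, where $c'$ is the largest number satisfying $c'\le\min\{c,1/8\}$ and $H\le\sqrt n/8$. Then

$$H\ge\min\{\log(eT),\sqrt n\}/C.$$

A visit to state $s$ performs $w_s\leftarrow(1-\alpha_t)w_s+\alpha_t(1+\gamma\bar w_s)$. So coordinates stay nonnegative, and each visit raises a coordinate by at most $2\alpha_t$.

Put $Y_i=\sum_{t:\,I_t=i}\alpha_t$. Then $\sum_iY_i=H$, and

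$$\mathbb E\sum_iY_i^2\le\sum_t\alpha_t^2+\frac{H^2}n\le\frac3{64}.$$

With probability at least $1/2$, the sampled states $s_1,\dots,s_n$ are distinct and $\sum_iY_i^2\le1/4$. On this event $w_{s_i}\le2Y_i$ at all times, so the projection never acts. The output then satisfies $w_{s_i}\ge1-e^{-Y_i}\ge Y_i/2$.

On every sample path, the loss of the output at state $s$ is $(1-(1-\gamma)w_s)^2\le1-(1-\gamma)w_s$. The expected empirical loss is therefore at most $1-(1-\gamma)H/(4n)$. Unsampled states have loss $1$, so the population loss is at least $1-n/d$. For $d$ large enough,

$$-\mathcal G(\mathcal D)\ge\frac{(1-\gamma)H}{8n}.\qquad∎$$
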